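# The fluctuating Stein equation: entropy growth and spontaneous formation of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nüsken and Renger showed that the noise in stochastic Stein variational gradient descent (SVGD) is matched to the gradient flow of the Kullback–Leibler divergence in the Stein geometry. We ask what this noise does to the gradient flow itself when its strength $\varepsilon$ is held fixed. The resulting equation is well posed for densities, and for $\varepsilon=1/N$ it has the same generator as the $N$-particle system. On the torus $\mathbb T^d$, for regular kernels, we prove that the Kullback–Leibler divergence almost surely grows linearly in time, however small $\varepsilon$ is. The only possible exception is $d=1$ with $1/\varepsilon\in\mathbb N$, where the solution may instead turn into the particle system. No stationary law charges the measures with a density. On the circle every stationary state has atoms, so that particles form out of smooth data.

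## 1 Introduction

Many algorithms for approximating a target measure $\pi=Z^{-1}e^{-V}dx$ are built on a gradient flow. In finite dimensions, noise matched to the metric turns such a flow into a Langevin diffusion, which settles into a Gibbs law around the minimiser. We show that the gradient flow behind SVGD behaves differently. We work on the torus, so that escape of mass to infinity plays no role.

### 1.1 SVGD and the fluctuating Stein equation

Given a positive definite kernel $k$, SVGD [16] moves particles with empirical measure $\rho$ along the field
$$b_\rho(x)=\int\big[\nabla_yk(x,y)-k(x,y)\nabla V(y)\big]\,\rho(dy).$$
Its stochastic variant [10] leaves $\pi^{\otimes N}$ invariant. It can be written as
$$dX^i_t=b_{\rho^N_t}(X^i_t)\,dt+\sqrt{2/N}\;d\mathcal W_t(X^i_t),\qquad \rho^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\tag{1}$$
where $\mathcal W$ is a Brownian vector field with spatial covariance $k(x,y)I_{d\times d}$.

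The mean-field limit $\partial_t\rho=-\nabla\cdot(\rho b_\rho)$ is the gradient flow of $\mathrm{KL}(\rho)=\mathrm{KL}(\rho|\pi)$ in the Stein geometry. Nüsken and Renger [18] computed the generator of $\rho^N_t$, and argued through large deviations that the noise in (1) singles out this gradient structure.

The Stein geometry lives on smooth positive densities, which (1) never visits. However, the generator in [18, Section 4] makes sense at every probability measure, and with $1/N$ replaced by any $\varepsilon>0$. It belongs to the *fluctuating Stein equation*
$$d\rho_t=-\nabla\cdot(\rho_tb_{\rho_t})\,dt-\sqrt{2\varepsilon}\;\nabla\cdot(\rho_t\circ d\mathcal W_t).\tag{2}$$
This is the analogue of the Dean–Kawasaki equation in the Stein geometry. Our question is what (2) does in the long run when it starts from a density.

### 1.2 Entropy growth

The finite-dimensional picture suggests an equilibrium with weight $e^{-\mathrm{KL}/\varepsilon}$. Our first result, made precise in Theorem 5.1, rules this out.

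**Informal Result 1.1.** *Let $d\ge2$, or let $d=1$ and $1/\varepsilon\notin\mathbb N$. Then $\mathrm{KL}(\rho_t)$ almost surely grows linearly in $t$, even if $\rho_0=\pi$. If $d=1$ and $\varepsilon=1/N$, the only way to avoid linear growth is to approach the statistics of $N$ independent samples from $\pi$.*

The second alternative does occur (Example 5.5). In all cases the Stein–Fisher information, or squared kernelised Stein discrepancy, remains of order $\varepsilon$ on time average.

### 1.3 Stationary states and the formation of particles

Solutions of (2) keep their density at all finite times. Our second result, made precise in Theorem 6.1, says that they lose it in the limit.

**Informal Result 1.2.** *In every stationary state of (2), a positive fraction of the mass lies on a set of Hausdorff dimension less than $d$. If $d=1$, every stationary state has atoms.*

#### Previous work

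Ergodicity of (1) was proved in [8]. Convergence rates without noise are given in [5, 6] for the mean-field equation and in [1] for finitely many particles. SVGD with independent Langevin noise is studied in [2, 19]. We know of no earlier result on the long-time behaviour of (2) from non-atomic data.

Konarovskyi, Lehmann and von Renesse [13] proved that the Dean–Kawasaki equation has no solutions other than particle systems. Equation (2) can be solved from any initial measure, and its rigidity appears only as $t\to\infty$. Proposition 3.3 adapts their generating function argument. A Gibbs-type law for the entropy on the circle was constructed in [20], but its dynamics needs an additional nonlinear drift.

For stochastic flows with independent increments, volume contraction and statistical equilibria go back to Le Jan [15] and Baxendale [3]. In that theory, absence of contraction yields a measure preserved by the flow, which is then excluded. Here the flow depends on $\rho_t$, and $\rho_t$ is itself a transported measure determined by the current state, so this route gives no contradiction. For flows with interaction, Dorogovtsev and Weiß [7] prove intermittency of the density under dissipativity assumptions. The drift in (2), by contrast, is designed to undo compression, and dominates the noise when $\varepsilon$ is small. Divergence-free common noise is treated in [11].

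Our proof borrows two ideas. One is to bound Lyapunov exponents through the unitary action on half-densities [21], or through a Fisher information [4]. The other is the Feynman–Kac estimate used for hydrodynamic limits [12].

#### Contributions and outline of the article

- We bound the growth rate of $\mathrm{KL}$ from below by following $n$ tracers sampled from $\rho_t$. The feedback through $b_{\rho_t}$ costs only $O(1/n)$.
- We deduce that a vanishing growth rate forces an integration by parts formula on the space of measures, and we classify its solutions.
- We obtain both results above for every $\varepsilon>0$ and every smooth $V$.

Section 2 fixes the setting. Section 3 contains the entropy balance and the classification, and Section 4 the tracer estimate. Sections 5 and 6 prove the main theorems, and Section 7 lists open questions. Two calculations are deferred to the appendix.

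## 2 Preliminaries

### 2.1 Notation and assumptions

Let $\mathbb T$ be the unit circle, parametrised by arc length, and let $\ell$ be its length. Let $\mathcal P$ be the compact space of probability measures on $\mathbb T^d$ with the weak topology. We write $\rho(f)=\int f\,d\rho$ and $\mathfrak a(\rho)=\max_x\rho(\{x\})$. A *law* is a probability measure on $\mathcal P$. The law of the empirical measure of $N$ independent samples from $\pi$ is denoted by $\nu_N$.

**Assumption 1.** $V\in C^\infty(\mathbb T^d)$.

**Assumption 2.** $k(x,y)=\kappa(x-y)$, where $\kappa(z)=\sum_{\xi\in\mathbb Z^d}\hat\kappa_\xi\cos(\xi\cdot z)$ with $\hat\kappa_\xi=\hat\kappa_{-\xi}>0$ and $\sum_\xi|\xi|^{12}\hat\kappa_\xi<\infty$.

Examples are periodised Gaussian kernels and periodised Matérn kernels of high enough order. We set $\beta=1/\varepsilon$, and call the case $d=1$, $\beta\in\mathbb N$ *exceptional*. All constants may depend on $d,k,V$ and $\beta$.

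### 2.2 The kernel and the Stein operator

The reproducing kernel Hilbert space $\mathcal H_k^d$ of vector fields has an orthonormal basis $(v_a)$ whose finite linear combinations are the trigonometric polynomial fields. It satisfies
$$\sum_av_a(x)\otimes v_a(y)=k(x,y)I_{d\times d},\qquad\sum_a\|v_a\|_{C^6}^2<\infty.$$
The matrix $(k(x_i,x_j))_{ij}$ is invertible whenever the points $x_i$ are distinct.

Let $\mathcal Sv=\nabla\cdot v-v\cdot\nabla V$ and $s_a=\mathcal Sv_a$. We regard $s=(s_a)$ as a continuous function with values in the square-summable sequences. The drift and the Stein–Fisher information are
$$b_\rho=\sum_a\rho(s_a)v_a,\qquad I(\rho)=|\rho(s)|^2.$$
We also need the function
$$q=-\sum_av_a\cdot\nabla s_a=\kappa(0)\Delta V-\Delta\kappa(0).$$

### 2.3 The stochastic flow

From now on time is measured in units of $1/\varepsilon$. By the solution of (2) we mean $\rho_t=(\varphi_t)_\#\rho_0$, where $\varphi_0=\mathrm{id}$ and
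$$d\varphi_t(x)=\sum_av_a(\varphi_t(x))\big(\beta\rho_t(s_a)\,dt+\sqrt2\,dW^a_t\big),\tag{3}$$
with independent Brownian motions $W^a$. The Itô and Stratonovich forms of (3) agree because $\nabla\kappa(0)=0$. The coefficients are Lipschitz in the point and in the measure, so (3) has a unique strong solution [7, Theorem 2.7].

We use the following standard facts.

**(F1)** Since $I$ is bounded, Girsanov's theorem applies on $[0,T]$ to $d\mathbb Q=L_T\,d\mathbb P$, where
$$\log L_T=-\frac\beta{\sqrt2}\sum_a\int_0^T\rho_t(s_a)\,dW^a_t-\frac{\beta^2}4\int_0^TI(\rho_t)\,dt.$$
Under $\mathbb Q$, the flow solves (3) without its drift and has independent increments.

**(F2)** The maps $\varphi_t$ are orientation-preserving $C^4$ diffeomorphisms. The $C^3$ norms of $\varphi_t$ and $\varphi_t^{-1}$ have moments of all orders, uniformly in $\rho_0$ and locally uniformly in $t$. This holds under $\mathbb Q$ by [14, Section 4.6], and hence under $\mathbb P$ by (F1).

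**(F3)** The process $(\rho_t)$ is Feller on the compact space $\mathcal P$. Hence, almost surely, all limit points as $T\to\infty$ of the occupation laws
$$\mu_T=\frac1T\int_0^T\delta_{\rho_t}\,dt$$
are stationary.

**(F4)** A continuous martingale with quadratic variation $O(T)$ is almost surely $o(T)$.

## 3 Entropy balance and Gibbs laws

The Jacobian of the flow relative to $\pi$ is $J_t(x)=e^{V(x)-V(\varphi_t(x))}\det D\varphi_t(x)$. Define the continuous functions
$$\Lambda(x,\rho)=\beta\langle s(x),\rho(s)\rangle-q(x),\qquad h(\rho)=-\int\Lambda(x,\rho)\,\rho(dx)=\rho(q)-\beta I(\rho).$$

**Lemma 3.1 (Entropy balance).** *We have*
$$\log J_T(x)=\int_0^T\Lambda(\varphi_t(x),\rho_t)\,dt+\sqrt2\sum_a\int_0^Ts_a(\varphi_t(x))\,dW^a_t.\tag{4}$$
*If $\mathrm{KL}(\rho_0)<\infty$, then $T^{-1}\mathrm{KL}(\rho_T)-\mu_T(h)\to0$ almost surely.*

*Proof.* Liouville's formula gives $d\log J_t=\sum_as_a(\varphi_t)\circ(\beta\rho_t(s_a)\,dt+\sqrt2\,dW^a_t)$. The Itô correction is $-q(\varphi_t)\,dt$, which proves (4). A change of variables gives $\mathrm{KL}(\rho_T)=\mathrm{KL}(\rho_0)-\rho_0(\log J_T)$. Now integrate (4) against $\rho_0$ and use (F4). ∎

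The noise thus injects entropy at rate $\rho(q)$, and the drift removes it at rate $\beta I(\rho)$. We must decide whether the two can balance.

Moving $\rho$ along a field $v$ changes $\mathrm{KL}$ at rate $-\rho(\mathcal Sv)$. A law with density $e^{-\beta\,\mathrm{KL}}$ relative to a volume invariant under diffeomorphisms would therefore obey the following integration by parts formula.

**Definition 3.2.** A law $\mu$ is a *Gibbs law* if, for all $f\in C^\infty(\mathbb T^d)$ and all trigonometric polynomial fields $v$,
$$\int e^{\rho(f)}\,\rho\big(v\cdot\nabla f+\beta\,\mathcal Sv\big)\,\mu(d\rho)=0.\tag{5}$$

**Proposition 3.3 (Rigidity).** *A Gibbs law exists if and only if $\beta=N\in\mathbb N$. In that case $\nu_N$ is the only one.*

*Proof.* Integration by parts against $\pi^{\otimes N}$ shows that $\nu_N$ satisfies (5) when $\beta=N$.

Conversely, let $\mu$ be a Gibbs law. By density, (5) holds for all $C^1$ fields. The measure $m_f=\int e^{\rho(f)}\rho\,\mu(d\rho)$ on $\mathbb T^d$ has total mass $\mathcal L(f)=\int e^{\rho(f)}\mu(d\rho)$. Since
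$$v\cdot\nabla f+\beta\,\mathcal Sv=\beta e^{V-f/\beta}\,\nabla\cdot\big(e^{f/\beta-V}v\big),$$
identity (5) says that $e^{V-f/\beta}m_f$ has zero distributional gradient. Therefore
$$m_f=\mathcal L(f)\,\frac{e^{f/\beta}\,\pi}{\pi(e^{f/\beta})}.$$
Integrating the identity $\frac d{d\lambda}\mathcal L(\lambda f)=m_{\lambda f}(f)$ gives
$$\mathcal L(f)=\pi(e^{f/\beta})^\beta.\tag{6}$$

Choose an open set $A$ with $\pi(A)=1/2$. By bounded convergence, (6) extends to $f=\lambda\beta\mathbf 1_A$. So the entire function $\Theta(\lambda)=\int e^{\lambda\beta\rho(A)}\mu(d\rho)$ equals $((1+e^\lambda)/2)^\beta$ for real $\lambda$. It follows that $\Theta'/\Theta=\beta e^\lambda/(1+e^\lambda)$ as meromorphic functions on $\mathbb C$.

The right-hand side has poles with residue $\beta$, while every residue of the left-hand side is the order of a zero. Hence $\beta=N\in\mathbb N$, and (6) is the Laplace functional of $\nu_N$. ∎

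## 4 A lower bound from passive tracers

In this section we show that any failure of (5) contributes to the growth rate $\mu(h)$.

Fix $n\ge1$, and write $\mathbf x=(x_1,\dots,x_n)\in(\mathbb T^d)^n$ and $\hat\rho=\frac1n\sum_i\delta_{x_i}$. Norms and inner products of functions of $\mathbf x$ are those of $L^2(\pi^{\otimes n})$ unless marked otherwise. For a vector field $v$, define
$$D_v=\sum_iv(x_i)\cdot\nabla_{x_i},\qquad A_v=D_v+\frac n2\hat\rho(\mathcal Sv),\qquad B_v=A_v-\frac\beta2\hat\rho(\mathcal Sv),$$
and set
$$\mathcal E_n(\psi)=\sum_a\|B_{v_a}\psi\|^2.$$
For $n=\beta=N$, this is the Dirichlet form of (1) in our time scale. We will use it with $n\gg\beta$.

**Definition 4.1.** A function $G\in C^\infty((\mathbb T^d)^n)$ is *admissible* if $\langle G\psi,\psi\rangle\le\mathcal E_n(\psi)$ for all real $\psi\in C^1$.

**Theorem 4.2 (Tracer inequality).** *There is a constant $C_0$ with the following property. For $\alpha\ge0$, let $\mathcal A_\alpha$ be the set of laws $\mu$ such that, for all $n$ and all admissible $G$,*
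$$\int\rho^{\otimes n}(G)\,\mu(d\rho)\le\frac{n-\beta}2\,\mu(h)+\frac{C_0}n+\alpha n^2\big(\|G\|_\infty+C_0n\big).\tag{7}$$

*(a) If $\mathfrak a(\rho_0)\le\alpha$, then almost surely all limit points of $(\mu_T)$ belong to $\mathcal A_\alpha$.*

*(b) Every stationary law carried by $\{\mathfrak a\le\alpha\}$ belongs to $\mathcal A_\alpha$.*

We first record the algebra of these operators. Put
$$\Gamma_vF=D_vF+\beta\hat\rho(\mathcal Sv)F,\qquad U(\mathbf x)=\frac{\beta^2}4I(\hat\rho)-\frac\beta2\hat\rho(q).$$

**Lemma 4.3.** *For $F,\psi\in C^1$ and every trigonometric polynomial field $v$,*
$$\mathcal E_n(\psi)=\sum_a\|A_{v_a}\psi\|^2+\langle U\psi,\psi\rangle,\tag{8}$$
$$|\langle(\Gamma_vF)\psi,\psi\rangle|\le2\|v\|_{\mathcal H_k^d}\,\|F\psi\|\,\mathcal E_n(\psi)^{1/2}.\tag{9}$$
*If $F$ is smooth, then $\lambda\Gamma_vF-\lambda^2\|v\|_{\mathcal H_k^d}^2F^2$ is admissible for every $\lambda\in\mathbb R$.*

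*Proof.* The operator $A_v$ is skew-symmetric, and $A_v(F\psi)=FA_v\psi+(D_vF)\psi$. Hence
$$-2\langle A_v\psi,F\psi\rangle=\langle(D_vF)\psi,\psi\rangle.\tag{10}$$
For (8), expand $\|B_{v_a}\psi\|^2$, apply (10) with $F=\hat\rho(s_a)$, and use $\sum_aD_{v_a}\hat\rho(s_a)=-\hat\rho(q)$.

Identity (10) also gives $\langle(\Gamma_vF)\psi,\psi\rangle=-2\langle B_v\psi,F\psi\rangle$. Since $B_v$ is linear in $v$, we have $\|B_v\psi\|\le\|v\|_{\mathcal H^d_k}\mathcal E_n(\psi)^{1/2}$. This proves (9), and Young's inequality gives the last claim. ∎

*Proof of Theorem 4.2.* Fix $n$ and an admissible $G$. Write $\varphi_t\mathbf x=(\varphi_t(x_i))_i$, and define
$$Z_T(\mathbf x)=\prod_{i=1}^nJ_T(x_i)^{1/2}\;\exp\int_0^T(G-U)(\varphi_t\mathbf x)\,dt.$$

*Step 1: an estimate without drift.* Let $\tilde W^a$ be the Brownian motions driving the flow under $\mathbb Q$. For smooth $\psi$,
$$d\Big[\psi(\varphi_t\mathbf x)\prod_iJ_t(x_i)^{1/2}\Big]=\sqrt2\sum_a\Big[(A_{v_a}\psi)(\varphi_t\mathbf x)\prod_iJ_t(x_i)^{1/2}\Big]\circ d\tilde W^a_t.$$
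By (F2) and the Feynman–Kac formula, $u_t(\mathbf x)=\mathbb E_{\mathbb Q}Z_t(\mathbf x)$ is a classical solution of
$$\partial_tu=\sum_aA_{v_a}^2u+(G-U)u,\qquad u_0=1.$$
By (8) and admissibility,
$$\tfrac12\tfrac d{dt}\|u_t\|^2=\langle Gu_t,u_t\rangle-\mathcal E_n(u_t)\le0.$$
In particular $\int u_t\,d\pi^{\otimes n}\le1$ for all $t$.

*Step 2: a pathwise estimate with drift.* Let $\mathbf x$ have distinct components. Under $\mathbb Q$, the process $\varphi_t\mathbf x$ is a driftless diffusion. Its diffusion matrix is $C^2$, so has a Lipschitz square root, and is invertible at the starting point. By the Bouleau–Hirsch theorem [17, Theorem 2.3.1], such a diffusion has an absolutely continuous law at positive times.

Let $p$ be the density of $\varphi_1\mathbf x$ under $\mathbb Q$, relative to $\pi^{\otimes n}$. For $T\ge1$, the Markov property under $\mathbb Q$ gives
$$\mathbb E\,\frac{L_TZ_T(\mathbf x)}{Z_1(\mathbf x)\,p(\varphi_1\mathbf x)}=\mathbb E_{\mathbb Q}\,\frac{u_{T-1}(\varphi_1\mathbf x)}{p(\varphi_1\mathbf x)}\le\int u_{T-1}\,d\pi^{\otimes n}\le1.$$
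By Markov's inequality and Borel–Cantelli, $\limsup T^{-1}\log(L_TZ_T(\mathbf x))\le0$ along the integers, almost surely.

Now define
$$\Phi(\mathbf x,\rho)=G(\mathbf x)-U(\mathbf x)-\frac{\beta^2}4I(\rho)+\frac12\sum_i\Lambda(x_i,\rho).$$
Choose $C_0\ge\frac{\beta^2}4\max|s|^2$, independent of $n$ and $G$, such that $|\Phi|\le\|G\|_\infty+C_0n$. By (4) and (F1), $\log(L_TZ_T(\mathbf x))$ equals $\int_0^T\Phi(\varphi_t\mathbf x,\rho_t)\,dt$ plus a martingale as in (F4). Since $\Phi$ is bounded, we obtain, along all real $T$,
$$\limsup_{T\to\infty}\frac1T\int_0^T\Phi(\varphi_t\mathbf x,\rho_t)\,dt\le0\quad\text{almost surely}.\tag{11}$$

*Step 3: averaging over the tracers.* The tuples with two equal components have $\rho_0^{\otimes n}$-measure at most $\alpha n^2$, and the flow pushes $\rho_0^{\otimes n}$ to $\rho_t^{\otimes n}$. Fubini's theorem and Fatou's lemma therefore turn (11) into
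$$\limsup_{T\to\infty}\frac1T\int_0^T\rho_t^{\otimes n}\big(\Phi(\cdot,\rho_t)\big)\,dt\le\alpha n^2\big(\|G\|_\infty+C_0n\big)\quad\text{almost surely}.\tag{12}$$
Under $\rho^{\otimes n}$, the mean of $I(\hat\rho)$ is $I(\rho)+\frac1n(\rho(|s|^2)-I(\rho))$. Consequently
$$\rho^{\otimes n}\big(\Phi(\cdot,\rho)\big)=\rho^{\otimes n}(G)-\frac{n-\beta}2h(\rho)-\frac{\beta^2}{4n}\big(\rho(|s|^2)-I(\rho)\big).$$
This is continuous in $\rho$, so (12) gives (7) for all limit points of $(\mu_T)$. It suffices to check (7) for countably many admissible functions, uniformly dense for each $n$. This proves (a).

For (b), draw $\rho_0$ from $\mu$, take expectations in (12), and use Fatou's lemma and stationarity. ∎

## 5 Long-time behaviour of the Kullback–Leibler divergence

**Theorem 5.1 (Linear growth).** *Let Assumptions 1 and 2 hold.*

*(a) Outside the exceptional case there is $c>0$ such that, for every $\rho_0$ with $\mathrm{KL}(\rho_0)<\infty$, almost surely*
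$$c\le\liminf_{T\to\infty}\frac{\mathrm{KL}(\rho_T)}T\le\limsup_{T\to\infty}\frac{\mathrm{KL}(\rho_T)}T\le\max q.$$

*(b) Let $d=1$, $\beta=N\in\mathbb N$ and $\mathrm{KL}(\rho_0)<\infty$. Almost surely, $\mu_{T_j}\to\nu_N$ along every sequence $T_j\to\infty$ for which $\mathrm{KL}(\rho_{T_j})/T_j\to0$.*

To treat integer $\beta$ when $d\ge2$, we use the fact that shear flows separate nearby points. The following Hardy-type inequality is proved in the appendix.

**Lemma 5.2.** *Let $d\ge2$ and $\eta>0$. There are $\lambda>0$ and a smooth $\chi:\mathbb T^d\to[0,1]$ with $\chi(0)=1$ such that $\lambda(\chi(x_1-x_2)-\eta)$ is admissible for every $n\ge2$.*

**Proposition 5.3.** *(a) If $\mu\in\mathcal A_0$ and $\mu(h)\le0$, then $d=1$, $\beta=N\in\mathbb N$ and $\mu=\nu_N$.*

*(b) Outside the exceptional case there are $c,\alpha_0>0$ such that $\mu(h)\ge c$ for all $\mu\in\mathcal A_{\alpha_0}$.*

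*Proof.* (a) For $n>\beta$ and admissible $G$, inequality (7) gives
$$\int\rho^{\otimes n}(G)\,\mu(d\rho)\le C_0/n.\tag{13}$$
Lemma 4.3 with $F=e^{\hat\rho(f)}$ shows that $g(\hat\rho)$ is admissible for every $n$, where
$$g(\rho)=\lambda e^{\rho(f)}\rho(v\cdot\nabla f+\beta\,\mathcal Sv)-\lambda^2\|v\|^2_{\mathcal H_k^d}\,e^{2\rho(f)}.$$
Let $n\to\infty$ in (13). The law of large numbers yields $\mu(g)\le0$. Dividing by $|\lambda|$ and letting $\lambda\to0$ from either side gives (5). By Proposition 3.3, $\beta=N\in\mathbb N$ and $\mu=\nu_N$.

Suppose that $d\ge2$. Insert the function from Lemma 5.2, with $\eta<1/N$, into (13), and let $n\to\infty$. We obtain
$$\int\!\!\iint\chi(x-y)\,\rho(dx)\,\rho(dy)\,\nu_N(d\rho)\le\eta.$$
The diagonal alone contributes $1/N$ to the left-hand side, a contradiction.

(b) Otherwise there are laws $\mu^j\in\mathcal A_{1/j}$ with $\mu^j(h)<1/j$. Any limit point belongs to $\mathcal A_0$ and has $\mu(h)\le0$, contradicting (a). ∎

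*Proof of Theorem 5.1.* The measure $\rho_0$ has no atoms, so almost surely all limit points of $(\mu_T)$ lie in $\mathcal A_0$. Both parts follow from Lemma 3.1, Proposition 5.3 and the bound $h\le\max q$. ∎

**Remark 5.4.** In case (a), the definition of $h$ gives
$$\limsup_{T\to\infty}\frac1T\int_0^TI(\rho_t)\,dt\le\varepsilon(\max q-c).$$
The same bound holds with $c=0$ in case (b), because $\mathrm{KL}\ge0$. So the Stein–Fisher information gives no warning of the growth of $\mathrm{KL}$. For $V=0$, $d\ge2$ and $\varepsilon=1/N$, its time average even lies strictly below the equilibrium value $\nu_N(I)=-\Delta\kappa(0)/N$ of the particle system (1).

**Example 5.5 (The exception is needed).** Let $d=1$, $V=0$, $\varepsilon=1$ and $\mathrm{KL}(\rho_0)<\infty$. We show in the appendix that $\mathrm{KL}(\rho_T)/T\to0$ almost surely. By Theorem 5.1(b), $\mu_T\to\nu_1$: the density collapses to a single, uniformly distributed particle.

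## 6 Stationary laws

By (F3), stationary laws exist and describe the time averages of every solution.

**Theorem 6.1 (Singularity and atoms).** *Let Assumptions 1 and 2 hold. There is $\delta\in(0,1)$ such that the following holds for every stationary law $\mu$ and $\mu$-almost every $\rho$.*

*(a) Outside the exceptional case, $\rho$ gives mass at least $\delta$ to a Borel set of Hausdorff dimension at most $d-\delta$.*

*(b) If $d=1$, then $\rho$ has an atom. If moreover $\beta\notin\mathbb N$, then $\mathfrak a(\rho)>\delta$.*

*In particular, for all $d$ and $\varepsilon$, the absolutely continuous measures form a null set for every stationary law.*

We use two observations throughout the proof. First, a stationary law remains stationary when conditioned on a Borel set that is invariant under diffeomorphisms.

Second, draw $\rho_0$ from a stationary law $\mu$ and then a point $X$ from $\rho_0$, independently of the noise. The pair $(\rho_t,\varphi_t(X))$ has law $\mu(d\rho)\rho(dx)$ for every $t$. The terms involving $V$ in $\log J_T$ therefore cancel in expectation, and (4) gives
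$$\mathbb E\log\det D\varphi_T(X)=-T\mu(h).\tag{14}$$

### 6.1 Loss of dimension

Define
$$M_\delta(\rho)=\rho\Big\{x:\ \liminf_{r\to0}\frac{\log\rho(B(x,r))}{\log r}\le d-\delta\Big\}.$$
By [9, Proposition 10.1], this is the largest mass that $\rho$ gives to a Borel set of Hausdorff dimension at most $d-\delta$. It is Borel in $\rho$ and invariant under diffeomorphisms.

**Lemma 6.2.** *For every $c>0$ there is $\delta_0\in(0,1)$ such that $\mu(M_\delta)\ge\delta$ for all $\delta\le\delta_0$ and all stationary $\mu$ with $\mu(h)\ge c$.*

*Proof.* Let $T\in\mathbb N$ and $Y=-T^{-1}\log\det D\varphi_T(X)$. By (14) and (4), $\mathbb EY\ge c$ and $\mathbb EY^2\le C_1$, with $C_1$ independent of $T$ and $\mu$. Cauchy–Schwarz gives $\mathbb P(Y\ge c/2)\ge2p$, where $p=c^2/(8C_1)$. In terms of
$$g_T=\log\det D\varphi_T^{-1},\qquad S_T=\{g_T\ge cT/2\},$$
this reads $\mathbb E\rho_T(S_T)\ge2p$.

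Let $\phi=\varphi_{T-1}\circ\varphi_T^{-1}$ be the inverse of the last increment. Then $g_T=g_{T-1}\circ\phi+\log\det D\phi$, so
$$1+\operatorname{Lip}g_T\le(1+\operatorname{Lip}g_{T-1})\big(1+\operatorname{Lip}\phi+\operatorname{Lip}\log\det D\phi\big).$$
By (F2) and the Markov property, $\mathbb E\log(1+\operatorname{Lip}g_T)\le C_2T$. Put $K=\max(C_2/p,c)$ and $r_T=e^{-KT}$. Then $\operatorname{Lip}g_T\le1/r_T$ with probability at least $1-p$.

On this event, $g_T\ge cT/2-1$ on the $r_T$-neighbourhood of $S_T$. Since $\int e^{g_T}dx=\ell^d$, that neighbourhood has volume $O(e^{-cT/2})$. Taking a maximal $2r_T$-separated subset, we can cover $S_T$ by
$$n_T=\big\lceil C\,r_T^{-d+c/(2K)}\big\rceil$$
closed balls of radius $2r_T$.

Let $\Psi_T(\rho)$ be the largest $\rho$-mass of a union of $n_T$ such balls. Stationarity gives $\mu(\Psi_T)=\mathbb E\Psi_T(\rho_T)\ge p$, and Fatou's lemma gives $\mu(\limsup_T\Psi_T)\ge p$.

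For fixed $\rho$, choose an optimal union for each $T$. The points lying in infinitely many of these unions have mass at least $\limsup_T\Psi_T(\rho)$. They form a set of dimension at most $d-c/(2K)$, since $\sum_Tn_Tr_T^\sigma<\infty$ for every larger $\sigma$. So $\delta_0=\min(p,c/(2K))$ works. ∎

*Proof of Theorem 6.1(a).* Take $c$ and $\alpha_0$ from Proposition 5.3, and let $\delta\le\min(\delta_0,\alpha_0)$. Suppose that $\mu(M_\delta<\delta)>0$, and let $\mu'$ be $\mu$ conditioned on this set. It is stationary. Since $\mathfrak a\le M_\delta$, Theorem 4.2(b) gives $\mu'\in\mathcal A_{\alpha_0}$, and so $\mu'(h)\ge c$. Lemma 6.2 then gives $\mu'(M_\delta)\ge\delta$, a contradiction. ∎

### 6.2 Formation of particles on the circle

On the circle, the flow preserves the order of points. An arc of fixed mass can therefore keep contracting only if it becomes an atom.

**Lemma 6.3.** *Let $d=1$. There is $C_3$ such that, for $0\le\alpha<1$, every stationary law $\mu$ carried by $\{\mathfrak a\le\alpha\}$ satisfies $|\mu(h)|\le C_3\alpha$.*

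*Proof.* Fix $\gamma\in(\alpha,1)$. For $\mathfrak a(\rho)\le\alpha$, let
$$R(\rho,x)=\inf\{r\ge0:\rho([x,x+r])\ge\gamma\}\in(0,\ell).$$
If $y\in[x,x+R(\rho,x))$, then $\rho([x,y])<\gamma$. For fixed $y$, the points $x$ with the latter property have mass at most $\gamma$. Integrating over $y$ gives $\int R(\rho,x)\,\rho(dx)\le\ell\gamma$.

Put $R_t=R(\rho_t,\varphi_t(X))$. The map $\varphi_1$ sends the arc $[X,X+R_0]$ to an arc of length $R_1$. By the mean value theorem,
$$\big|\log R_1-\log R_0-\log\varphi_1'(X)\big|\le R_0\operatorname{Lip}(\log\varphi_1').$$
The variables $\log R_1$ and $\log R_0$ have the same law, and their difference is integrable. Truncating both and using dominated convergence shows that the difference has mean zero.

By (F2), the conditional mean of $\operatorname{Lip}(\log\varphi_1')$ given $(\rho_0,X)$ is bounded. So (14) yields $|\mu(h)|\le C\,\mathbb ER_0\le C\ell\gamma$. Finally let $\gamma\downarrow\alpha$. ∎

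*Proof of Theorem 6.1(b).* Suppose that $\mu(\mathfrak a=0)>0$, and condition on this set. The resulting stationary law $\mu'$ lies in $\mathcal A_0$, and $\mu'(h)=0$ by Lemma 6.3. Proposition 5.3(a) gives $\mu'=\nu_N$. This is impossible, since $\nu_N$ is carried by atomic measures.

If $\beta\notin\mathbb N$, decrease $\delta$ so that $\delta\le\alpha_0$ and $C_3\delta<c$. If $\mu(\mathfrak a\le\delta)>0$, conditioning would give a stationary law with $c\le\mu'(h)\le C_3\delta$, which is again impossible. ∎

**Corollary 6.4.** *Let $d=1$ and $1/\varepsilon\notin\mathbb N$. For every $\rho_0\in\mathcal P$ and every $r>0$, almost surely*
$$\lim_{T\to\infty}\frac1T\,\big|\{t\le T:\ \text{some arc of length }r\text{ has }\rho_t\text{-mass greater than }\delta\}\big|=1.$$

*Proof.* The measures giving mass greater than $\delta$ to some open arc of length $r$ form an open set. This set has full measure under every stationary law. Apply (F3) and the portmanteau theorem. ∎

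## 7 Conclusion and outlook

The noise matched to the Stein geometry gives an exact sampler on configurations of $1/\varepsilon$ equal particles. On densities it has no equilibrium at any strength. The particles in stochastic SVGD are therefore essential to its stationarity.

Several questions remain open. The constants $c$ and $\delta$ come from compactness, and we do not determine their order as $\varepsilon\to0$. We show that a positive fraction of the mass becomes singular, but not that all of it does. For $d=1$ and $\varepsilon=1/N$ with $N\ge2$, we do not know whether sublinear growth has positive probability. Finally, rough kernels such as the Laplace kernel fall outside our method, which relies on a flow of diffeomorphisms.

## Appendix A. Proofs for Section 5

*Proof of Lemma 5.2.* Write $x=x_1$, $y=x_2$ and $z=x-y$, and denote coordinates by superscripts. Fix $\theta\in(0,1)$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $\{|z|<1\}$ and equal to $1$ near $0$, such that $|z||\nabla\chi|\le\theta$. A slowly varying function of $\log|z|$ will do.

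For each coordinate $j$, choose $l\ne j$ and let
$$F(z)=\chi(z)\operatorname{sgn}(z^j)\frac{z^l}{|z|}.$$
For $z^j\ne0$ this function is smooth in $z^l$, and
$$|F|\le1,\qquad|z||\partial_lF|\le2,\qquad\sin(z^j)\,\partial_lF\ge\frac{|z^j|^3}{2|z|^3}\chi-\theta.\tag{15}$$

The shear fields $w_1(x)=e^{V(x)}\sin(x^j)e_l$ and $w_2(x)=e^{V(x)}\cos(x^j)e_l$ satisfy $\mathcal Sw_1=\mathcal Sw_2=0$. With $F_1=F\cos y^j$ and $F_2=-F\sin y^j$, direct computation gives
$$\Gamma_{w_1}F_1+\Gamma_{w_2}F_2=e^{V(x)}\sin(z^j)\,\partial_lF.\tag{16}$$

For any field $w$ parallel to $e_l$, (15) and the bound $|w(x)-w(y)|\le C\|w\|_{C^1}|z|$ give $|\Gamma_wF_m|\le C\|w\|_{C^1}$ for $m=1,2$, uniformly in $n$. We may therefore replace $w_1,w_2$ by trigonometric polynomial fields parallel to $e_l$, chosen independently of $n$, while changing (16) by at most $\theta$.

For such fields, (10) involves only derivatives in the $l$-th coordinates. By Fubini's theorem, (10) and hence (9) remain valid for $F_1$ and $F_2$.

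Apply (9), sum over $j$, and use $\sum_j|z^j|^3\ge d^{-1/2}|z|^3$. We obtain
$$\langle\chi\psi,\psi\rangle\le C\theta\|\psi\|^2+C_\theta\|\psi\|\,\mathcal E_n(\psi)^{1/2}\le(C+1)\theta\|\psi\|^2+C_\theta'\,\mathcal E_n(\psi).$$
Here $C$ does not depend on $\theta$, and no constant depends on $n$. Take $\theta\le\eta/(C+1)$ and $\lambda=1/C'_\theta$. ∎

*Proof of the claim in Example 5.5.* Let $\sigma=-\kappa''(0)$. In this case
$$b_\rho'=-\kappa''*\rho\le\sigma,\qquad h(\rho)=\iint\big(\kappa''(x-y)-\kappa''(0)\big)\,\rho(dx)\,\rho(dy).$$
By Lemma 3.1, Fubini's theorem and bounded convergence, it suffices to show that for fixed $x\ne y$ the distance between $\varphi_t(x)$ and $\varphi_t(y)$ almost surely tends to zero in time average.

Let $r_t\in(0,\ell)$ be the length of the arc from the first point to the second. Its drift lies between $-\sigma(\ell-r_t)$ and $\sigma r_t$. Its quadratic variation has rate $4(\kappa(0)-\kappa(r_t))$. This rate is positive, symmetric about $\ell/2$, and equal to $2\sigma r_t^2+O(r_t^4)$ near $0$.

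Let $\zeta:(0,\ell)\to\mathbb R$ be an increasing diffeomorphism equal to $\log r$ near $0$ and to $-\log(\ell-r)$ near $\ell$. By Itô's formula, $Y_t=\zeta(r_t)$ satisfies
$$dY_t=m_t\,dt+\sqrt{2a_t}\,dB_t,\qquad C^{-1}\le a_t\le C,\qquad\operatorname{sgn}(Y_t)\,m_t\ge-Ca_te^{-2|Y_t|},$$
for a Brownian motion $B$.

Given $K,\eta>0$, choose a smooth, odd, compactly supported $g$ with $g\ge0$ on $[0,\infty)$, $g'=1$ on $[-K,K]$ and $g'\ge-\eta$ everywhere. Put
$$E(u)=\exp\int_0^{|u|}Ce^{-2w}\,dw\in[1,e^{C/2}],$$
and let $f$ be a primitive of $gE$. Then $f$ is bounded and of class $C^2$, and the drift of $f(Y_t)$ is at least
$$a_t\,E(Y_t)\,g'(Y_t)\ge C^{-1}\mathbf 1_{\{|Y_t|\le K\}}-Ce^{C/2}\eta.$$
By (F4), the upper limit of the fraction of time spent in $[-K,K]$ is at most $C^2e^{C/2}\eta$. Since $\eta$ and $K$ are arbitrary, $\min(r_t,\ell-r_t)$ tends to zero in time average. ∎

## References

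[1] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.

[2] S. Banerjee, D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827.

[3] P. H. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields* 81, 1989.

[4] J. Bedrossian, A. Blumenthal, S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.* 227, 2022.

[5] J. A. Carrillo, J. Skrzeczkowski, J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295.

[6] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.

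[7] A. Dorogovtsev, A. Weiß. Intermittency phenomena for mass distributions of stochastic flows with interaction. arXiv:2304.02571.

[8] A. Duncan, N. Nüsken, L. Szpruch. On the geometry of Stein variational gradient descent. arXiv:1912.00894.

[9] K. Falconer. *Techniques in Fractal Geometry*. Wiley, 1997.

[10] V. Gallego, D. Ríos Insua. Stochastic gradient MCMC with repulsive forces. arXiv:1812.00071.

[11] B. Gess, R. S. Gvalani, A. Martini. Ergodicity for SPDEs driven by divergence-free transport noise. arXiv:2601.22056.

[12] C. Kipnis, C. Landim. *Scaling Limits of Interacting Particle Systems*. Springer, 1999.

[13] V. Konarovskyi, T. Lehmann, M.-K. von Renesse. Dean–Kawasaki dynamics: ill-posedness vs. triviality. arXiv:1806.05018.

[14] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[15] Y. Le Jan. Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.

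[16] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

[17] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[18] N. Nüsken, D. R. M. Renger. Stein variational gradient descent: many-particle and long-time asymptotics. arXiv:2102.12956.

[19] V. Priser, P. Bianchi, A. Salim. Long-time asymptotics of noisy SVGD outside the population limit. arXiv:2406.11929.

[20] M.-K. von Renesse, K.-T. Sturm. Entropic measure and Wasserstein diffusion. *Ann. Probab.* 37, 2009.

[21] A. D. Virtser. On products of random matrices and operators. *Theory Probab. Appl.* 24, 1979.
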